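# Strongly polynomial iteration bounds for the improved primal simplex on bounded linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The improved primal simplex (IPS) takes a descent direction from a complementary problem, follows it as far as possible, and returns to an extreme point. Emine, Soumis and El Hallaoui weighted the complementary problem so that an $\epsilon$-approximation is reached in a number of iterations polynomial in $1/\epsilon$ and the size of the data.

We remove both dependences for linear programs with $m$ equations, $n$ variables, a bounded feasible region and a given starting extreme point. Our variant finds an exact optimum with $O(m^3n^4(n+m^2\log n)\log^2 n)$ complementary problems, including auxiliary ones that only update the weights. If the weights are instead read from an optimal solution, $O(m^2\log m)$ iterations suffice. In both results every iterate is an extreme point. The return to an extreme point uses a perturbed cost, so a single iteration may increase the objective.

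**Keywords:** Linear programming, improved primal simplex, extreme points, circuit augmentation, strongly polynomial bounds

# 1 Introduction

This paper concerns linear programs in the standard form

$$(\mathcal{LP}):\qquad \min\{c^Tx: x\in X\},\qquad X:=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},$$

where $A$ is a real $m\times n$ matrix of rank $m$ and $1\le m<n$. We assume that $X$ is bounded and that an extreme point $x^0$ is given. For the analysis we fix an optimal basis, with solution $x^*$ and reduced cost vector $s^*\ge0$. The *gap* of $x\in X$ is $g(x):=c^T(x-x^*)=s^{*T}x$.

IPS (Elhallaoui et al., 2011) avoids degenerate pivots by optimizing over a cone of directions cut by one normalization constraint. This subproblem is the complementary problem; Gauthier et al. (2018) place it in a wider framework. Emine et al. (2021) added weights to the normalization. For $c\ge0$ and $\epsilon<1/m$, each of their iterations multiplies the objective by at most $1-\epsilon^2$, unless $c^Tx\le c^Tx^*/(1-\epsilon)$. This gives $O(\epsilon^{-2}\log(c^Tx^0/c^Tx^*))$ iterations. Two difficulties stand in the way of a bound in $m$ and $n$ alone.

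## 1.1 Dependence on the data: a first difficulty

The weighted complementary problem is a minimum-ratio circuit problem. The rule of Wallacher (1989), analyzed for linear programs by McCormick and Shioura (2000), multiplies the gap of an extreme point by at most $1-1/m$. The number of iterations needed for exact optimality then still depends on the data.

Dadush et al. (2024) need $O(mn^2\log(n+\kappa_A))$ such problems, where $\kappa_A$ is the circuit imbalance of $A$. Dadush, Kober and Koh (2026) need $O(n^2\log n)$ times the total straight line complexity of the central path. This quantity can be exponential (Allamigeon et al., 2018).

## 1.2 Returning to an extreme point: a second difficulty

Natura (2026) proved that a known optimal extreme point can be reached by $O(m^2\log m)$ monotone circuit steps. That point can now be computed in strongly polynomial time (OpenAI, 2026; Li et al., 2026).

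These results do not bound the iterations of IPS. Natura's intermediate points need not be extreme, and his proof requires certain variables to stay small. Moving to a cheaper extreme point can make those variables large again. For walks that return to an extreme point after every direction, the best data-independent bounds we know are the quasi-polynomial bounds for edge paths, which go back to Kalai and Kleitman (1992).

## 1.3 Contribution and organization

We prove two results for the bounded program $(\mathcal{LP})$. In both, an iteration consists of one complementary problem, one maximal step and one return to an extreme point.

- There are weights, defined from $x^*$, with which IPS reaches an exact optimum in $O(m^2\log m)$ iterations (Proposition 2). Natura's bound on the number of directions therefore survives the requirement that all iterates be extreme points.
- With no knowledge of $x^*$, IPS reaches an exact optimum with $O(m^3n^4(n+m^2\log n)\log^2n)$ complementary problems. It reaches gap $\epsilon g(x^0)$ with $\mathrm{poly}(n)(\log\log(1/\epsilon))^2$ of them, and within $O(m\log(1/\epsilon))$ iterations (Proposition 4).

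No reduced problem is used. The objective may rise in an individual iteration, although the gap stays below a geometrically decreasing bound. The second result also uses *probes*: complementary problems, some with a coordinate as objective, whose directions are not followed. All probes are counted. We do not bound bit lengths, and each complementary problem is itself a linear program, so we claim no new solution of Smale's ninth problem.

Section 2 sets the framework and Section 3 gives the new iteration. Section 4 analyzes it and shows how to learn the weights. Section 5 contains the complete algorithm, and Section 6 a small example.

# 2 A generic framework for IPS

We write $q\equiv q'$ when $q-q'$ lies in the row space of $A$. A *dual slack* is a vector $s\ge0$ with $s\equiv c$. It satisfies

$$s^Tx=g(x)+s^Tx^*\ge g(x)\qquad(x\in X).\tag{1}$$

Powers and quotients of vectors are componentwise, with $1/0=\infty$ and $\infty\cdot0=0$. The $j$th unit vector is $e_j$.

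## 2.1 Complementary problem

For a cost $q\in\mathbb R^n$ and weights $\lambda,\gamma\in[0,\infty]^n$, define

$$\mathcal{CP}(q,\lambda,\gamma):\qquad -y:=\min\{q^T(v-w): A(v-w)=0,\ \lambda^Tv+\gamma^Tw\le1,\ v,w\ge0\}.$$

An infinite weight fixes its variable to zero. By duality, $y$ is the least nonnegative number for which some $\sigma\equiv q$ satisfies

$$-y\lambda_j\le\sigma_j\le y\gamma_j\qquad(j=1,\dots,n),\tag{2}$$

where inequalities with an infinite weight are omitted. A call returns an optimal direction $d=v-w$, the number $y$, and such a vector $\sigma$.

Every call below has a finite optimum, because $d$ ranges over a bounded set. In some calls $\gamma>0$, and this follows from the boundedness of $X$. In the others, both weights are positive outside a set of linearly independent columns.

A variable vanishes on all of $X$ exactly when $x_j^0=0$ and $\mathcal{CP}(-e_j,0,1/x^0)$ has $y=0$. With $n$ calls we can delete these variables and any redundant rows. From now on we assume that there is no such variable.

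## 2.2 Purification and plain iterations

The first lemma is the standard construction also used in Propositions 4 and 5 of Emine et al. (2021). We call it *purification with cost $q$*.

**Lemma 1** *Given $x\in X$ and $q\in\mathbb R^n$, polynomially many arithmetic operations produce an extreme point $x'$ with $\operatorname{supp}x'\subseteq\operatorname{supp}x$ and $q^Tx'\le q^Tx$.*

**Proof.** If $x$ is not extreme, take $d\ne0$ supported in $\operatorname{supp}x$ with $Ad=0$, and choose its sign so that $q^Td\le0$. Since $X$ is bounded, a maximal step along $d$ shrinks the support. Repeat. $\square$

A *plain iteration* at an extreme point $x$ is Wallacher's rule followed by purification. It solves $\mathcal{CP}(c,0,1/x)$ and stops the whole algorithm if $y=0$. Otherwise it takes a maximal step along $d$ and purifies with cost $c$.

**Lemma 2** *In a plain iteration, $\sigma$ is a dual slack and $y\le g(x)\le\sigma^Tx\le my$. The gap is multiplied by at most $1-1/m$.*

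**Proof.** By (2), $\sigma\ge0$ and $\sigma_jx_j\le y$. Together with (1) and $|\operatorname{supp}x|\le m$, this gives the last two inequalities. The normalization gives $w\le x$, so $x+d\in X$. Hence $y\le g(x)$, and the maximal step gains at least $y\ge g(x)/m$. $\square$

# 3 New parameters for the complementary problem

As in Emine et al. (2021), a set $\mathcal S$ of positive variables is left out of the normalization. They take the large variables. We take those that have not yet been zero during the current run. The other variables are kept small by charging them in the cost used for purification.

The procedure receives an extreme point $x$, a dual slack $s$, a target $\theta\ge0$, weights $\lambda\in(0,\infty]^n$ and a threshold $\Gamma\ge1$. Put

$$h(x):=s^Tx,\qquad \eta:=\frac1{4(m+1)}.$$

For a vector $a$, let $a^{\mathcal S}$ be $a$ with its entries in $\mathcal S$ replaced by zero.

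**Walk$(x,s,\theta,\lambda,\Gamma)$.** Set $\mathcal S:=\operatorname{supp}x$ and repeat the following steps.

1. If $h(x)\le2\theta$, stop with *success*.
2. Solve $\mathcal{CP}(c,\lambda^{\mathcal S},(1/x)^{\mathcal S})$, obtaining $d,y,\sigma$.
3. If $y<2\eta h(x)$, stop with *failure*. If $y\le h(x)$ and $\sigma_j>\Gamma h(x)\lambda_j$ for some $j$, stop with an *alarm*.
4. Take the maximal step $x^+:=x+\alpha d$. If $h(x^+)\le2\theta$, replace $x$ by the purification of $x^+$ with cost $c$ and stop with *success*.
5. Replace $x$ by the purification of $x^+$ with cost $c+\eta h(x^+)\lambda^{\mathcal S}$. Then set $\mathcal S:=\mathcal S\cap\operatorname{supp}x$.

An execution of Step 4, with Step 5 when it is reached, is one iteration. A variable outside $\mathcal S$ with $\lambda_j=\infty$ is zero and remains zero, so infinite entries play no role in Step 5.

# 4 Theoretical results

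We first show that a walk is short whatever its parameters are. Within one walk, let $x^t$ be the iterate after $t$ iterations, and index the other quantities by $t$ in the same way. Define

$$F_t:=\eta\sum_{j\notin\mathcal S_t}\lambda_jx_j^t.$$

Thus $F_0=0$ and $F_t\ge0$.

**Lemma 3** *Every iteration has $\alpha_ty_t\le h_t$. If $\alpha_t<1$, the step brings a variable of $\mathcal S_t$ to zero. If the iteration reaches Step 5, then*

$$h_{t+1}e^{F_{t+1}}\le e^{-\eta\alpha_t}h_te^{F_t},\qquad F_{t+1}\le F_t+\tfrac32.\tag{3}$$

**Proof.** The first claim follows from $h^+:=h(x^+)=h_t-\alpha_ty_t\ge0$. For $j\notin\mathcal S_t$ the normalization gives $w_j\le x_j^t$. Such a variable cannot block a step shorter than 1, which proves the second claim.

Step 3 ensures $y_t\ge2\eta h_t$. Hence $h^+\le e^{-2\eta\alpha_t}h_t$ and $\eta\alpha_t\le\frac12$. The normalization also gives

$$F^+:=\eta\sum_{j\notin\mathcal S_t}\lambda_jx_j^+\le F_t+\eta\alpha_t.$$

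The variables that leave $\mathcal S$ are zero at $x^{t+1}$. Therefore the inequality of Lemma 1, divided by $h^+$, reads

$$h_{t+1}/h^++F_{t+1}\le1+F^+.$$

It implies $F_{t+1}\le1+F^+\le F_t+\frac32$. It also implies $h_{t+1}/h^+\le e^{F^+-F_{t+1}}$, which gives the first inequality in (3). $\square$

The idea of keeping variables small once they have been zero comes from the trapped variables of Dadush et al. (2024) and Natura (2026). Inequality (5) below is a dual counterpart of Natura's extrapolation step. Lemma 3 is what carries the argument through purification.

**Proposition 1** *A walk stops after $O(m^2\log(2m\Gamma))$ calls. All its iterates satisfy*

$$g(x^t)\le e^{-\eta\max\{0,\,t-m\}}\,g(x^0).\tag{4}$$

**Proof.** Suppose that the first $T$ iterations all reach Step 5. Call iteration $t$, from $x^t$ to $x^{t+1}$, *ordinary* if $\mathcal S_{t+1}=\mathcal S_t$. At most $m$ iterations are not ordinary. The ordinary ones therefore form at most $m+1$ maximal runs.

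Let $r,\dots,t$ be such a run. Lemma 3 gives $\alpha_r,\dots,\alpha_t\ge1$, and hence $y_t\le h_t$. No alarm occurred at $x^t$, so the dual vector obtained there satisfies

$$\sigma_j=0\quad(j\in\mathcal S_t),\qquad -h_t\lambda_j\le\sigma_j\le\Gamma h_t\lambda_j\quad(j\notin\mathcal S_t).$$

Since $\mathcal S_r=\mathcal S_t$ and $\sigma\equiv s$,

$$h_r-h_t=\sigma^T(x^r-x^t)\le h_t(\Gamma F_r+F_t)/\eta.\tag{5}$$

By (3), $F_r,F_t\le3T/2$. Thus $h_r\le Mh_t$, where $M:=1+6(m+1)(\Gamma+1)T$. Applying the first inequality in (3) to iterations $r,\dots,t-1$ gives

$$F_t\le F_r+\ln M-\eta(t-r).$$

These estimates cover every iteration except the last of each run and those that are not ordinary. There are at most $2m+1$ exceptions, and each increases $F$ by at most $3/2$. Summing,

$$0\le F_T\le(m+1)\ln M+\tfrac32(2m+1)-\eta(T-2m-1).$$

Hence $T\le2m+1+4(m+1)^2(\ln M+3)$. As $M$ is linear in $T$, we get $T=O(m^2\log(2m\Gamma))$. At most one call does not lead to Step 5, so the first claim follows.

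By (3), $h_t\le h_0\exp(-\eta\sum_{i<t}\alpha_i)$. This also holds for an iterate produced by a success in Step 4, because that iteration multiplies $h$ by at most $e^{-2\eta\alpha}$. At most $m$ steps have $\alpha_i<1$. So (4) holds with $h$ in place of $g$. By (1), $h-g$ is a nonnegative constant, and (4) follows. $\square$

The next lemma describes the walk when its parameters are compatible with the optimum.

**Lemma 4** *Suppose that $s^Tx^*\le\theta$ and $\lambda^Tx^*\le1$. Then the walk does not fail, and every call satisfies*

$$(\sigma_j+y\lambda_j)x_j^*\le(m+1)y\qquad(j\in\operatorname{supp}x^*).\tag{6}$$

**Proof.** The pair $(v,w)=(x^*,x)/(m+1)$ is feasible in Step 2. Since $h(x)>2\theta$,

$$y\ge\frac{h(x)-\theta}{m+1}\ge2\eta h(x).$$

By optimality of $x^*$ and (2), $\sigma^Tx^*\le\sigma^Tx\le my$. The left-hand sides of (6) therefore sum to at most $(m+1)y$. Each is nonnegative by (2). $\square$

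**Proposition 2** *Let $X$ be bounded. From any extreme point, the walk with $s=s^*$, $\theta=0$, $\lambda=1/(mx^*)$ and $\Gamma=m(m+1)$ reaches an optimal extreme point in $O(m^2\log(2m))$ iterations.*

**Proof.** Lemma 4 excludes failure. If $y\le h(x)$, then (6) gives $\sigma_j\le\Gamma h(x)\lambda_j$ on $\operatorname{supp}x^*$. Elsewhere $\lambda_j=\infty$. So there is no alarm either. By Proposition 1 the walk succeeds within the stated bound, and success means $g(x)=s^{*T}x=0$. $\square$

We now replace knowledge of $x^*$ by probes. Given a dual slack $s$ and $\theta>0$, the next procedure builds a vector $p$ such that $1/p_j$ is, up to a polynomial factor, an upper estimate of $x_j^*$. It also keeps a set $\mathcal T$ of indices whose estimates may be accurate. An alarm reveals that an estimate is too large, much like a cut in the method of Chubanov (2015). Set

$$N:=(n+1)^3,\qquad C:=2m(m+1),\qquad\Gamma:=9N^2(C+2).$$

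**Reach$(x,s,\theta)$.** Put $\bar s:=s/\theta$, $p:=\bar s$ and $\mathcal T:=\operatorname{supp}p$. Perform at most $(m+1)(n+1)$ passes of the following steps, then return the current extreme point.

1. Let $\gamma_i=p_i$ on $\mathcal T$ and $\gamma_i=\infty$ elsewhere. For each $j\notin\mathcal T$, solve the probe $\mathcal{CP}(-e_j,\bar s,\gamma)$. Denote its optimal value by $-\zeta_j$ and its dual vector by $\sigma^j$. Put
$$U_j:=(\sigma^j+e_j)^Tx,\qquad q^j:=\sigma^j+e_j+\zeta_j\bar s,\qquad\nu_j:=\zeta_j+\max\{U_j,0\}.$$
Set $p':=p+\sum_{j\notin\mathcal T}q^j/\nu_j$.
2. If $U_j>8N\zeta_j$ for some $j\notin\mathcal T$, *reset*: put $p:=p'$ and $\mathcal T:=\operatorname{supp}p'$, and end the pass.
3. Make $m$ plain iterations. Then run Walk$(x,s,\theta,\lambda,\Gamma)$ with $\lambda:=p'/N$. On success or failure, return the current extreme point.
4. On an alarm with data $\sigma$, $y$ and $h=h(x)$, remove from $\mathcal T$ every $i$ such that $\sigma_i+y\lambda_i>Chp_i$. Then put $p:=p'$.

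**Proposition 3** *Reach uses $O(mn(n+m^2\log n))$ calls and returns an extreme point whose gap is at most that of its input. If $s^Tx^*\le\theta$, the returned gap is at most $2\theta$.*

**Proof.** Throughout the procedure, $p$ is nondecreasing, $p\ge\bar s$, and $p>0$ on $\mathcal T$. By (2), each probe satisfies

$$q^j\ge e_j,\qquad q_i^j\le2\zeta_jp_i\quad(i\in\mathcal T).\tag{7}$$

Since $\sigma^j+e_j\equiv0$, we also have

$$q^j\equiv\zeta_j\bar s,\qquad (q^j)^Tx'=U_j+\zeta_j\bar s^Tx'\quad(x'\in X).\tag{8}$$

If $\zeta_j=0$, then $U_j\ge x_j'$ for every $x'\in X$, so $U_j>0$. Hence $\nu_j>0$ in all cases and $p'>0$. The procedure is thus well defined. The first assertion follows from Lemma 2 and Proposition 1.

Now assume $\bar s^Tx^*\le1$. We may suppose that no plain iteration stops the algorithm, since it would stop at an optimum. The vector $p'$ is a sum of at most $1+n(m+1)(n+1)\le N$ vectors, namely $\bar s$ and vectors $q^j/\nu_j$. By (8), each has inner product at most 1 with $x^*$, and each is equivalent to a multiple of $\bar s$ with coefficient in $[0,1]$. Therefore

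$$p'^Tx^*\le N,\qquad p'/N\equiv\beta_0\bar s\quad\text{for some }\beta_0\in[0,1].\tag{9}$$

Lemma 4 applies to every walk, so none fails.

Call $i$ *accurate* for $p$ if $p_ix_i^*\ge1/(2m)$. An accurate index remains accurate. Let $\mathcal A$ be the set of indices that were accurate just after the latest reset, or at the start if there has been none.

*(a) We always have $\mathcal A\subseteq\mathcal T$.* This holds at the start and after a reset. If Step 4 removes an index $i$ with $x_i^*>0$, then (6) and $y\le h$ give $Chp_ix_i^*<(m+1)h$. So $i$ is not accurate, and $i\notin\mathcal A$.

*(b) Every reset enlarges $\mathcal A$.* Suppose that $U_j>8N\zeta_j$. By (7) and (9),

$$\sum_{i\in\mathcal T}q_i^jx_i^*\le2\zeta_jN<U_j/4.$$

By (8), $(q^j)^Tx^*\ge U_j$. Moreover $\nu_j\le9U_j/8$. Hence $\sum_{i\notin\mathcal T}q_i^jx_i^*/\nu_j\ge\frac12$. At most $m$ terms are nonzero, so some $i\notin\mathcal T$ is accurate for $p'$. By (a), it was not in $\mathcal A$.

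*(c) Every alarm removes an index.* Put $q:=\sigma+y\lambda\ge0$. By (9), $q\equiv\beta\bar s$ with $0\le\beta\le\theta+y\le2h$. Suppose that nothing is removed. Then

$$q_i\le Chp_i\le\Gamma h\lambda_i\qquad(i\in\mathcal T).$$

For $j\notin\mathcal T$, let $(v,w)$ be the solution of its probe in this pass. We have $v_j=\zeta_j$, and $w$ is supported in $\mathcal T$. The normalization of the probe gives

$$q_j\zeta_j\le q^Tv=q^Tw+\beta\bar s^T(v-w)\le Ch+2h.$$

There was no reset, so $0<\nu_j\le9N\zeta_j$. Thus $1/\zeta_j\le9N/\nu_j\le9Np_j'$, and $q_j\le\Gamma h\lambda_j$. We obtain $\sigma\le q\le\Gamma h\lambda$, which contradicts the alarm.

Since $\mathcal A\subseteq\operatorname{supp}x^*$, (b) allows at most $m$ resets. By (c), each of the at most $m+1$ periods they delimit contains at most $n$ alarms. A walk therefore succeeds within $m+(m+1)n+1=(m+1)(n+1)$ passes. At that point $g(x)\le h(x)\le2\theta$. $\square$

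It remains to choose $s$ and $\theta$. Emine et al. (2021) use a global upper bound $\Delta$ on the variables. We use its local version

$$\Delta_j(x):=\max\{x_j':x'\in X,\ g(x')\le g(x)\},$$

which is the max central path of Allamigeon et al. (2025). It is positive when $g(x)>0$. If $0<g(x')\le g(x)$, then

$$x^*\le\Delta(x),\qquad s_j^*\Delta_j(x)\le g(x),\qquad \frac{g(x')}{g(x)}\Delta(x)\le\Delta(x')\le\Delta(x).\tag{10}$$

The lower bound on $\Delta(x')$ follows by taking convex combinations with $x^*$. The other inequalities are immediate. Like Dadush, Kober and Koh (2026), we estimate this path with minimum-ratio problems.

**Lemma 5** *At a nonoptimal extreme point $x$, $n+1$ calls give a vector $u(x)$ with $\Delta(x)/(2m)\le u(x)\le2\Delta(x)$.*

**Proof.** Solve $\mathcal{CP}(c,0,1/x)$, obtaining $y>0$ and $\sigma\ge0$. For each $j$, let $d^j$ solve $\mathcal{CP}(-e_j,\sigma/y,1/x)$, and put $u_j:=x_j+d_j^j$.

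The point $x+d^j$ is feasible and has gap at most $g(x)+y\le2g(x)$. Its midpoint with $x^*$ shows that $\Delta_j(x)\ge u_j/2$.

If $x'\in X$ and $g(x')\le g(x)$, then $\sigma^Tx'\le\sigma^Tx\le my$ by Lemma 2. So $(v,w)=(x',x)/(2m)$ is feasible in the $j$th probe. Hence $x_j'\le x_j+2md_j^j\le2mu_j$. $\square$

The last lemma removes the dependence on the data. Call a positive number *simple* if it equals $P(A,b,c)/Q(A,b,c)$, where $P$ and $Q$ are integer polynomials of degree at most $D$, each with sum of absolute coefficients at most $H$. We fix $D=O(m)$ and $H=(m+1)^{O(m)}$ large enough that, for all nonoptimal extreme points $x,x'$, the numbers

$$\frac{g(x)}{g(x')},\qquad\frac{\Delta_j(x)}{x_j^*}\quad(x_j^*>0),\qquad\frac{g(x)}{s_j^*\Delta_j(x)}\quad(s_j^*>0)\tag{11}$$

are simple. This is possible by Cramer's rule. The numbers $x_j^*$ and $s_j^*$, and the cost of any extreme point, are quotients of determinants of order at most $m+1$ in the data. Also, $\Delta_j(x)$ is a coordinate of a basic solution of the system $Az=b$, $c^Tz+r=c^Tx$. It is therefore such a quotient too, with one entry equal to $c^Tx$.

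The proof below is a counting argument of the kind used by OpenAI (2026) to bound dissociated sets of minors; see Li et al. (2026, Section 4.2).

**Lemma 6** *Let $r_1,\dots,r_K$ be simple, with $\log_2r_1\ge\frac12$ and $\log_2r_{i+1}\ge\frac32\log_2r_i$ for all $i<K$. Then $K=O(mn\log n)$.*

**Proof.** Drop the first two terms and keep every second one. This leaves $k\ge K/2-1$ terms $r_i=P_i/Q_i$ whose logarithms $L_i=\log_2r_i$ satisfy $L_1\ge1$ and $L_{i+1}\ge2L_i$. By induction, $L_i-\sum_{l<i}L_l\ge1$.

Any two of the $2^k$ products $\prod_{i\in I}r_i$ thus differ by a factor of at least 2. Consequently, distinct families of these products have distinct sums. Clearing denominators, the polynomials

$$\prod_{i\in I}P_i\prod_{i\notin I}Q_i,\qquad I\subseteq\{1,\dots,k\},$$

have $2^{2^k}$ distinct subset sums.

Each sum is a polynomial of degree at most $kD$ in $E=mn+m+n$ variables. Its coefficients are integers of absolute value at most $(2H)^k$. Counting such polynomials and taking logarithms gives

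$$2^k\le(kD+1)^E\,\bigl(k\log_2(2H)+2\bigr).$$

Hence $k=O(E\log(ED))=O(mn\log n)$. $\square$

# 5 IPS with a strongly polynomial number of calls

The algorithm extrapolates its last two estimates of $\Delta$ on a logarithmic scale. It uses the prediction to choose a dual slack and a target for Reach. Let $J:=\lceil m\ln(2^{13}m^6)\rceil$.

**Algorithm.** Put $z^0:=x^0$, and obtain $z^1$ by $J$ plain iterations. In round $k=1,2,\dots$, do the following.

1. Using Lemma 5, compute $\hat u:=u(z^k)^3/u(z^{k-1})^2$.
2. Solve the probe $\mathcal{CP}(c,0,1/\hat u)$. Let $-\tau$ be its optimal value and $s$ its dual vector.
3. Run Reach$(z^k,s,64m^4\tau)$.
4. Make $J$ plain iterations and call the result $z^{k+1}$.

Stop as soon as a call $\mathcal{CP}(c,0,1/x)$ returns $y=0$. By Lemma 2, $x$ is then optimal.

In Step 2, $s$ is a dual slack. Also $\tau>0$, since otherwise $s=0$ and $z^k$ would have been recognized as optimal in Step 1.

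**Proposition 4 (main result)** *Let $X$ be bounded and let $x^0$ be an extreme point. Every iterate of the algorithm is an extreme point, and the following hold.*

1. *The algorithm stops at an optimal extreme point after $O(m^3n^4(n+m^2\log n)\log^2n)$ calls, probes included.*
2. *For $0<\epsilon\le\frac14$, it reaches gap at most $\epsilon g(x^0)$ within $O\bigl(mn^2(n+m^2\log n)(\log_2\log_2(1/\epsilon))^2\bigr)$ calls.*
3. *After $t$ iterations the gap is at most $e^{-t/(4(m+1))}g(x^0)$.*

*The work outside the calls is one purification per iteration and $O(n)$ arithmetic operations per call.*

**Proof.** The last statement is clear from the procedures. For part 3, a plain iteration multiplies the gap by at most $e^{-1/m}\le e^{-2\eta}$. Each walk is preceded by $m$ plain iterations, which make up for the term $-m$ in (4).

For parts 1 and 2, suppose that $z^0,\dots,z^R$ are nonoptimal. Write

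$$g_k:=g(z^k),\qquad\Delta^k:=\Delta(z^k),\qquad\ell_k:=\log_2(g_{k-1}/g_k).$$

Reach does not increase the gap, and $J$ plain iterations divide it by at least $2^{13}m^6$. Thus $\ell_k\ge13$. The supports of $x^*$ and $s^*$ are disjoint. For $j$ in their union, put

$$a_j(k):=\begin{cases}\log_2(\Delta_j^k/x_j^*)&\text{if }x_j^*>0,\\[2pt]\log_2\bigl(g_k/(s_j^*\Delta_j^k)\bigr)&\text{if }s_j^*>0.\end{cases}$$

By (10),

$$a_j(k)\ge0,\qquad0\le a_j(k-1)-a_j(k)\le\ell_k.\tag{12}$$

Call a round $k<R$ *regular* if $3a_j(k)-2a_j(k-1)\ge-1$ for all these $j$.

*A regular round doubles $\ell$.* Put $\hat\Delta:=(\Delta^k)^3/(\Delta^{k-1})^2$ and $\hat g:=g_k^3/g_{k-1}^2$. Regularity means that

$$x^*\le2\hat\Delta,\qquad s_j^*\hat\Delta_j\le2\hat g\quad\text{for all }j.$$

Lemma 5 gives $\hat\Delta/(32m^3)\le\hat u\le32m^2\hat\Delta$. Using $s^*$ as a candidate in (2) for the probe of Step 2, we get

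$$\tau\le\max_js_j^*\hat u_j\le64m^2\hat g.$$

Since $s\le\tau/\hat u$ and $x^*\le64m^3\hat u$ has at most $m$ nonzero entries, $s^Tx^*\le64m^4\tau$. By Proposition 3, Reach returns a point of gap at most $128m^4\tau\le2^{13}m^6\hat g$. Step 4 then gives $g_{k+1}\le\hat g$, that is,

$$\ell_{k+1}\ge2\ell_k.\tag{13}$$

*An irregular round shrinks some $a_j$.* In such a round, $3a_j(k)+1<2a_j(k-1)$ for some $j$. With (12), this implies

$$a_j(k)<\tfrac23a_j(k-1),\qquad\tfrac12<a_j(k-1)<3\ell_k.\tag{14}$$

Charge the round to one such $j$.

*Counting the rounds.* By (13), consecutive regular rounds give a sequence of values $\ell_k$ that starts above $1/2$ and grows by factors of at least $3/2$. By (12) and (14), the rounds charged to a fixed $j$ give such a sequence of values $a_j(k-1)$, read backwards. Let $K\ge1$ bound the lengths of all these sequences. There are at most $nK$ irregular rounds and at most $K$ consecutive regular ones. Hence $R=O(nK^2)$.

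Each round uses $O(mn(n+m^2\log n))$ calls. The total through round $R$ is therefore

$$O\bigl(mn^2(n+m^2\log n)K^2\bigr).$$

Every $z^k$ is an extreme point, so (11) shows that the $\ell_k$ and $a_j(k)$ are logarithms of simple numbers. Lemma 6 gives $K=O(mn\log n)$, which proves part 1.

If $g_R>\epsilon g_0$, then $\ell_k\le\log_2(1/\epsilon)$ for all $k\le R$. By (14), all the sequences lie in $[\frac12,\,3\log_2(1/\epsilon)]$. We may then take $K=O(\log_2\log_2(1/\epsilon))$, which proves part 2. $\square$

# 6 Numerical example

We illustrate a walk and a probe on the quadrilateral of Emine et al. (2021), with its two parameters set to 1 and 12. The problem is to minimize $-x_1-x_2$ over $x\ge0$ subject to

$$x_3=x_1+x_2-1,\quad x_4=1-x_1+x_2,\quad x_5=12+11x_1-12x_2,\quad x_6=12-11x_1+10x_2.$$

Here $x^*=(12,12,23,1,0,0)$ and $s^*=(0,0,0,0,\frac{21}{22},\frac{23}{22})$. Proposition 2 uses $\lambda=(\frac1{48},\frac1{48},\frac1{92},\frac14,\infty,\infty)$.

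**Table 1: The walk of Proposition 2**

| $x$ | $\mathcal S$ | $h(x)$ | $y$ | $\alpha$ |
|---|---|---|---|---|
| $(1,0,0,0,23,1)$ | $\{1,5,6\}$ | $23$ | $2208/47$ | $47/1104$ |
| $(2,1,2,0,22,0)$ | $\{1,5\}$ | $21$ | $23184/781$ | $781/1104$ |
| $(12,12,23,1,0,0)$ | | $0$ | | |

In both iterations $y>h(x)$, so Lemma 3 forces a variable of $\mathcal S$ to zero. Both steps end at extreme points, and purification changes nothing.

Now run Reach with $s=s^*$ and $\theta=1$, so that $\mathcal T=\{5,6\}$. The probe for $j=4$ returns $\zeta_4=\frac1{21}$ and $\sigma^4=(0,0,0,0,\frac1{22},-\frac1{22})$. Hence $U_4=1$ and $\nu_4=\frac{22}{21}$. It yields the estimate $x_4^*\le\frac{22}{21}$, close to the true value 1, although $x_4=0$ at the starting point.

# 7 Summary of results and open questions

For bounded linear programs with a given extreme point, IPS reaches an exact optimum with a number of complementary problems polynomial in $m$ and $n$ alone, while returning to an extreme point after every direction. With weights defined from an optimal solution, $O(m^2\log m)$ iterations suffice.

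We do not know whether a data-independent polynomial bound holds when the objective must also decrease at every iteration. Our proof lets purification trade objective value against the penalty $F$. It is also open whether $O(m^2\log m)$ calls suffice for a rule that learns its weights from the calls alone, as the rule of Section 5 does.

# References

- X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* 2 (2018).
- X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. Végh, Interior point methods are not worse than simplex, *SIAM Journal on Computing* (2025), arXiv:2206.08810.
- S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming* 153 (2015).
- D. Dadush, S. Kober, Z. K. Koh, On circuit diameter and straight line complexity, arXiv:2602.05699 (2026).
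- D. Dadush, Z. K. Koh, B. Natura, L. A. Végh, On circuit diameter bounds via circuit imbalances, *Mathematical Programming* (2024), arXiv:2111.07913.
- I. Elhallaoui, A. Metrane, G. Desaulniers, F. Soumis, An improved primal simplex algorithm for degenerate linear programs, *INFORMS Journal on Computing* 23 (2011) 569–577.
- Y. Emine, F. Soumis, I. El Hallaoui, New complementary problem formulation for the improved primal simplex, *Les Cahiers du GERAD* G-2021-24 (2021).
- J. B. Gauthier, J. Desrosiers, M. E. Lübbecke, Vector space decomposition for solving large-scale linear programs, *Operations Research* 66 (2018).
- G. Kalai, D. J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, *Bulletin of the American Mathematical Society* 26 (1992).
- Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).
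- S. T. McCormick, A. Shioura, Minimum ratio canceling is oracle polynomial for linear programming, but not strongly polynomial, even for networks, *Operations Research Letters* 27 (2000).
- B. Natura, Circuit diameter of polyhedra is strongly polynomial, arXiv:2602.06958 (2026).
- OpenAI, preprint on strongly polynomial linear programming (2026), cited as described by Li, Tang and Fang.
- C. Wallacher, A generalization of the minimum-mean cycle selection rule in cycle canceling algorithms, manuscript, Technische Universität Braunschweig (1989).
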